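\documentclass[aps,10pt,onecolumn,prx,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=teal,citecolor=teal,urlcolor=teal]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EP}{E_{\mathrm P}}
\newcommand{\EPr}{E_{\mathrm P}^{\infty}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fid}{\mathcal F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Entanglement of purification for two-qubit Werner states:
a short proof of nonadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baghali Khanian and Negari proved that the canonical purification of the
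two-qubit Werner state is optimal for singlet weight $1/64\le f\le1/4$,
and that the von Neumann entanglement of purification is nonadditive for
$1/64\le f<f_\ast\approx0.017086$. We give a short proof of both
statements on the same intervals. The central step is an inequality for
the Schmidt coefficients of an arbitrary purification, previously derived
from the symmetric-extension criterion for two qubits. We obtain it
directly from the triangle inequality and the concavity of fidelity. One
Lagrange condition and two tangent inequalities then identify the
spectrum of least entropy. As in the original proof, the regularized cost
is bounded by the ensemble inequality of Chen and Winter.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Two parties who can barely communicate may spend shared entanglement to
prepare a correlated state, even a separable one. Terhal, Horodecki,
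Leung, and DiVincenzo~\cite{THLD} introduced the entanglement of
purification $\EP$ to measure this expense. They showed that its
regularization $\EPr$ is the number of ebits needed per copy when the
communication rate vanishes, and left open whether $\EPr=\EP$. Baghali
Khanian and Negari~\cite{BN} recently showed that equality fails on an
interval of separable two-qubit Werner states. We give a shorter and more
elementary proof of their theorem.

Each purification bounds $\EP$ from above. A natural choice is the
canonical purification, whose entanglement is called the reflected
entropy~\cite{DuttaFaulkner}. Lower bounds are harder, since they must
hold for all purifications. For classical two-qubit states it is enough
to control the largest Schmidt coefficient~\cite{NegariKhanian}. For
Werner states the smaller coefficients matter as well.

The two-qubit Werner states $W(f)$, indexed by the singlet weight $f$,
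were first examined numerically in Ref.~\cite{THLD}. Chen and
Winter~\cite{ChenWinter} found an upper bound on $\EPr$ that falls below
the numerical value of $\EP$ at $f=1/200$.
Krohn-Grimberghe~\cite{Krohn} proposed a computer-assisted lower bound at
that point, but one of its lemmas is refuted in Ref.~\cite{BN}. The
theorem of Ref.~\cite{BN} instead determines $\EP$ exactly at larger
singlet weights. With $C(f)$ the entanglement of the canonical
purification, it states that
\begin{align}
 \EPr(W(f))&<C(f) &&\text{for } 0<f<f_\ast,\label{eq:main-upper}\\
 \EP(W(f))&=C(f) &&\text{for } 1/64\le f\le1/4,\label{eq:main-optimum}
\end{align}
where $f_\ast\approx0.017086$ is defined by~\eqref{eq:fstar} below.
Consequently
\begin{equation}\label{eq:main-gap}
 \EPr(W(f))<\EP(W(f))\qquad\text{for } 1/64\le f<f_\ast .
\end{equation}
We prove all three statements.

Most of the work lies in~\eqref{eq:main-optimum}, and its quantum part is
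one inequality. The ordered Schmidt coefficients $s_i$ of any
purification of $W(f)$ satisfy
\begin{equation}\label{eq:tail}
 s_1-s_2-s_3-\sqrt Q\le2\sqrt f,\qquad Q=\sum_{i\ge4}s_i^2 .
\end{equation}
This appears for $f=1/200$ in Ref.~\cite[Proposition~5]{Krohn} and in
general in Ref.~\cite[Lemma~IV.1]{BN}. Both derivations project the
purification onto the symmetric subspace, compress a marginal to two
qubits, and invoke the symmetric-extension theorem of Chen, Ji, Kribs,
L\"utkenhaus, and Zeng~\cite{CJKLZ}. They then factor a quartic and carry
the result back to the original state by a perturbation estimate.

Our main contribution is a proof of~\eqref{eq:tail} that needs none of
these steps. It estimates a single number in two ways. This number is the
fidelity between the qubit marginals of the two leading Schmidt vectors,
one of them spin flipped. The singlet weight bounds it from above,
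through the triangle inequality. The maximally mixed marginals bound it
from below, through concavity of fidelity. Comparing the bounds
gives~\eqref{eq:tail}.

The remaining steps are shortened versions of those in Ref.~\cite{BN}.
From that work we take the reduction to four probabilities and the idea
of excluding unequal tails by tangents at the amplitude ratio $8:4:1$.
We minimize over signed amplitudes, so that one Lagrange condition
replaces three separate variational arguments. The tangents then require
only the convexity of $z\ln z$ and the concavity of $\ln z$, and no
polynomial estimate is needed. Our proof of~\eqref{eq:main-upper} is the
derivative test of Ref.~\cite{BN} in condensed form.

Section~\ref{sec:preliminaries} fixes notation and states the two results
that we quote. Section~\ref{sec:upper} proves~\eqref{eq:main-upper},
Section~\ref{sec:optimality} proves~\eqref{eq:main-optimum}
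and~\eqref{eq:main-gap}, and Section~\ref{sec:discussion} comments on the
scope of the argument.

\section{Preliminaries}\label{sec:preliminaries}

Hilbert spaces have finite dimension. We write $S$, $H$, and $h_2$ for
the von Neumann, Shannon, and binary entropies in bits, and
$\norm\cdot_1$ and $\norm\cdot_2$ for the trace and Hilbert--Schmidt
norms.

\subsection{Purification, regularization, and fidelity}

For a state $\rho$ on $AB$, define
\[
 \EP(\rho)=\inf_\psi S\bigl(\Tr_{BB'}\proj\psi\bigr),\qquad
 \EPr(\rho)=\lim_{n\to\infty}\frac{\EP(\rho^{\otimes n})}{n},
\]
where $\ket\psi_{AA'BB'}$ runs over the purifications of $\rho$, with
ancillas of any finite size. Schmidt coefficients always refer to the cut
$AA':BB'$. The limit exists by subadditivity, and $\EPr(\rho)<\EP(\rho)$
implies $\EP(\rho^{\otimes n})<n\EP(\rho)$ for some $n$.

The first quoted result is the ensemble inequality of Chen and
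Winter~\cite[Corollary~4]{ChenWinter}, in the following weaker form. For
every finite mixture $\rho=\sum_jw_j\rho_j$,
\begin{equation}\label{eq:ensemble}
 \EPr(\rho)-S(\rho)\le\sum_jw_j\bigl[\EP(\rho_j)-S(\rho_j)\bigr].
\end{equation}
It is used only in Section~\ref{sec:upper}, and
Appendix~\ref{app:ensemble} recalls its derivation.

The second is the joint concavity of the root fidelity
$\Fid(\tau,\omega)=\norm{\sqrt\tau\sqrt\omega}_1\in[0,1]$
\cite[Sec.~9.2.2]{NielsenChuang}. For states $\tau_j,\omega_j$ and
probabilities $w_j$,
\begin{equation}\label{eq:concavity}
 \Fid\Bigl(\sum_jw_j\tau_j,\sum_jw_j\omega_j\Bigr)
 \ge\sum_jw_j\Fid(\tau_j,\omega_j).
\end{equation}

We also use two identities. Polar decomposition gives
$\Fid(XX^\dagger,YY^\dagger)=\norm{X^\dagger Y}_1$. For a qubit state,
$I-\tau=\sigma_y\bar\tau\sigma_y$ is the spin flip of
$\tau$~\cite{Wootters}. Neither unitary nor complex conjugation changes
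singular values, so
\begin{equation}\label{eq:flip}
 \Fid(I-\tau,I-\omega)=\Fid(\tau,\omega)
 \qquad\text{for qubit states }\tau,\omega .
\end{equation}

\subsection{Werner states and their canonical purification}

Let $\ket{\Psi^-}=(\ket{01}-\ket{10})/\sqrt2$. We work with the Werner
states~\cite{Werner}
\[
 W(f)=f\proj{\Psi^-}+u^2\bigl(I-\proj{\Psi^-}\bigr),\qquad
 u=\sqrt{(1-f)/3},\qquad 0\le f\le1/4 .
\]
They have marginals $I/2$. They are separable, being mixtures of
$W(1/4)=I/4$ and of $W(0)$, which is the uniform average of
$\proj v\otimes\proj v$ over qubit unit vectors $\ket v$.

In terms of Pauli matrices,
$\proj{\Psi^-}=\frac14(I-\sum_j\sigma_j\otimes\sigma_j)$. Hence
\[
 \sqrt{W(f)}=\frac{a_f}{2}\,I\otimes I
 +\frac{b_f}{2}\sum_{j=x,y,z}\sigma_j\otimes\sigma_j,\qquad
 a_f=\frac{3u+\sqrt f}{2},\quad b_f=\frac{u-\sqrt f}{2}\ge0 .
\]
The canonical purification is the vectorization of this operator. Since
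the matrices $I/\sqrt2$ and $\sigma_j/\sqrt2$ are orthonormal, its
Schmidt coefficients are $(a_f,b_f,b_f,b_f)$. Thus
\begin{equation}\label{eq:canonical}
 \EP(W(f))\le C(f):=H(a_f^2,b_f^2,b_f^2,b_f^2),\qquad
 a_f^2+3b_f^2=1,\qquad a_f-3b_f=2\sqrt f .
\end{equation}

\section{An upper bound on the regularized cost}\label{sec:upper}

As $f$ increases from $0$ to $1/4$, the quantity
\[
 \eta(f)=\frac{b_f}{2u}=\frac{1-\sqrt{3f/(1-f)}}4
\]
decreases strictly from $1/4$ to $0$. We have
$\eta(1/64)=(1-1/\sqrt{21})/4>7/36$ and
$2h_2(7/36)>1.42>\log_2(8/3)$. Therefore
\begin{equation}\label{eq:fstar}
 2h_2(\eta(f_\ast))=\log_2\frac83
\end{equation}
has exactly one solution in $(0,1/4)$, and $f_\ast>1/64$.

\begin{proposition}\label{prop:upper}
If $0<f<f_\ast$, then $\EPr(W(f))<C(f)$.
\end{proposition}

\begin{proof}
Taking $A'$ trivial shows that $\EP(W(0))\le1$. Put $G(t)=C(t)-S(W(t))$.
For $f\le t\le1/4$, apply~\eqref{eq:ensemble} to
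$W(f)=(1-f/t)W(0)+(f/t)W(t)$ to get
\[
 \EPr(W(f))\le U(t):=S(W(f))+\Bigl(1-\frac ft\Bigr)(1-\log_23)
 +\frac ft\,G(t).
\]
Since $U(f)=C(f)$, it suffices to show that $U'(f)<0$.

A positive probability vector $\pi$ depending smoothly on $f$ satisfies
\[
 H(\pi)-f\frac{d}{df}H(\pi)=-\sum_i(\pi_i-f\pi_i')\log_2\pi_i .
\]
For the spectrum $(f,u^2,u^2,u^2)$ of $W(f)$, the vector $\pi-f\pi'$ is
$(0,\frac13,\frac13,\frac13)$. For the canonical spectrum it is
$(1-\eta,\frac\eta3,\frac\eta3,\frac\eta3)$, because
$b_f-2fb_f'=1/(6u)$ and the entries sum to one. Using $a_f=2u(1-\eta)$
and $b_f=2u\eta$, we find
\[
 G(f)-fG'(f)=-(1-\eta)\log_2a_f^2-\eta\log_2b_f^2+\log_2u^2
 =2h_2(\eta)-2 .
\]
Hence $fU'(f)=1-\log_23-G(f)+fG'(f)=\log_2(8/3)-2h_2(\eta)$, which is
negative for $f<f_\ast$.
\end{proof}

\section{Canonical optimality}\label{sec:optimality}

We first prove the tail inequality~\eqref{eq:tail}, and then minimize the
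entropy subject to it. The Schmidt coefficients $s_1\ge s_2\ge\cdots$ of
a purification are padded with zeros when necessary. We write $p_i=s_i^2$
and $Q=\sum_{i\ge4}p_i$.

\subsection{A fidelity bound for the spectral tail}

\begin{lemma}\label{lem:tail}
Suppose that a two-qubit state $\rho$ has both marginals equal to $I/2$
and singlet weight $f=\bra{\Psi^-}\rho\ket{\Psi^-}$. Then each
purification of $\rho$ satisfies $s_1-s_2-s_3-\sqrt Q\le2\sqrt f$.
\end{lemma}

\begin{proof}
There is nothing to prove unless
\begin{equation}\label{eq:nontrivial}
 s_1>s_2+s_3+\sqrt Q,
\end{equation}
so assume this. Squaring gives $p_1>1/2$. A unitary on $B$ turns the
singlet into $\ket{\Phi^+}=(\ket{00}+\ket{11})/\sqrt2$ without changing
the marginals or the $s_i$, so we may take $f$ to be the weight of
$\ket{\Phi^+}$.

Write the Schmidt decomposition as
$\ket\psi=\sum_is_i\ket{x_i}_{AA'}\ket{y_i}_{BB'}$. Let $X_i$ be the
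coefficient matrix of $\ket{x_i}$, and let $Y_i$ be the complex conjugate
of that of $\ket{y_i}$, each with two rows indexed by the physical qubit.
Both families are orthonormal in the Hilbert--Schmidt inner product. Put
\[
 \tau_i=X_iX_i^\dagger,\qquad \omega_i=Y_iY_i^\dagger,\qquad
 F_i=\Fid(\tau_i,\omega_i)=\norm{X_i^\dagger Y_i}_1,\qquad
 N=\sum_is_iX_i^\dagger Y_i .
\]
The vector $(\bra{\Phi^+}\otimes I)\ket\psi$ on $A'B'$ has coefficient
matrix $\bar N/\sqrt2$. The hypotheses therefore read
\[
 \norm N_2=\sqrt{2f},\qquad \sum_ip_i\tau_i=\sum_ip_i\omega_i=I/2 .
\]

\emph{The singlet weight bounds $F_1$ from above.}
Let $\Pi$ and $\Pi'$ project onto the ranges of $X_1^\dagger$ and
$Y_1^\dagger$, which have dimension at most two. Set
$k_i=\norm{\Pi X_i^\dagger Y_i\Pi'}_1$, so that $k_1=F_1$ and
$0\le k_i\le F_i\le1$. As $\Pi N\Pi'$ has rank at most two, the triangle
inequality gives
\begin{equation}\label{eq:above}
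 s_1F_1-\sum_{i\ge2}k_is_i\le\norm{\Pi N\Pi'}_1
 \le\sqrt2\,\norm N_2=2\sqrt f .
\end{equation}
The map $X\mapsto X\Pi$ is an orthogonal projection of rank at most four
that fixes $X_1$. Orthonormality gives
$\sum_{i\ge2}\norm{X_i\Pi}_2^2\le3$, and likewise for the $Y_i\Pi'$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:budget}
 \sum_{i\ge2}k_i\le\sum_{i\ge2}\norm{X_i\Pi}_2\norm{Y_i\Pi'}_2\le3 .
\end{equation}

\emph{The marginals bound $F_1$ from below.}
Rewrite the marginal conditions as
\begin{equation}\label{eq:mixture}
 p_1(I-\tau_1)=(2p_1-1)\frac I2+\sum_{i\ge2}p_i\tau_i,\qquad
 p_1(I-\omega_1)=(2p_1-1)\frac I2+\sum_{i\ge2}p_i\omega_i .
\end{equation}
After division by $p_1$, these are convex combinations with the same
weights. By~\eqref{eq:flip} and~\eqref{eq:concavity},
$p_1F_1\ge2p_1-1+\sum_{i\ge2}p_iF_i$. Since $F_i\ge k_i$, this gives
\begin{equation}\label{eq:below}
 s_1(1-F_1)\le\sum_{i\ge2}(1-k_i)\frac{s_i^2}{s_1}.
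\end{equation}

\emph{Adding the two bounds.}
The fidelity cancels in the sum of~\eqref{eq:above}
and~\eqref{eq:below}:
\[
 s_1-2\sqrt f\le\sum_{i\ge2}\Bigl[k_is_i+(1-k_i)\frac{s_i^2}{s_1}\Bigr].
\]
The coefficient of $k_i$ is $c_i=s_i-s_i^2/s_1\ge0$. For $2\le i<j$ we
have $c_i-c_j=(s_i-s_j)(s_1-s_i-s_j)/s_1\ge0$ by~\eqref{eq:nontrivial}.
Subject to $0\le k_i\le1$ and~\eqref{eq:budget}, the sum is therefore
largest when $k_2=k_3=k_4=1$ and all later $k_i$ vanish. Thus
\[
 s_1-2\sqrt f\le s_2+s_3+s_4+\frac{Q-s_4^2}{s_1}\le s_2+s_3+\sqrt Q .
\]
The last step uses $\sqrt Q+s_4\le s_1$, again
from~\eqref{eq:nontrivial}.
\end{proof}

\subsection{Minimizing the entropy}

The next lemma is the part of Ref.~\cite[Lemma~IV.2]{BN} that the theorem
requires. Allowing negative amplitudes removes the boundary at $b_i=0$.

\begin{lemma}\label{lem:entropy}
Let $1/64\le f\le1/4$. Then $C(f)<1$, and every unit vector
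$(a,b_1,b_2,b_3)\in\mathbb R^4$ with
\[
 a\ge1/\sqrt2,\qquad a-b_1-b_2-b_3\le2\sqrt f
\]
satisfies $H(a^2,b_1^2,b_2^2,b_3^2)\ge C(f)$.
\end{lemma}

\begin{proof}
Since $C(1/4)=0$, assume $f<1/4$. The feasible set is compact, so there
is a minimizer. Replacing $b_i$ by $|b_i|$, we may take its entries to be
nonnegative. The vector $(4,1,1,1)/\sqrt{19}$ is feasible and has entropy
$\log_219-64/19<0.88$, so the minimum is below one. This forces
$a>1/\sqrt2$, since otherwise all four probabilities are at most $1/2$.

\emph{The Lagrange condition.}
The entropy is a $C^1$ function of the amplitudes, also where some of
them vanish. The constraint normals $(a,b_1,b_2,b_3)$ and $(1,-1,-1,-1)$
are linearly independent. Hence there are real multipliers $\beta$ and
$\lambda$ such that
\begin{equation}\label{eq:lagrange}
 \phi(a)=\lambda,\qquad \phi(b_1)=\phi(b_2)=\phi(b_3)=-\lambda,
 \qquad\text{where }\phi(z)=z\ln z-\beta z,
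\end{equation}
with $\lambda=0$ if the linear constraint is slack. The only zeros of
$\phi$ are $0$ and $e^\beta$, and $b_i<a$. So $\lambda=0$ would give the
infeasible vector $(1,0,0,0)$. Thus $\lambda\ne0$, every $b_i$ is
positive, and
\[
 a-\Sigma=2\sqrt f,\qquad \Sigma:=b_1+b_2+b_3 .
\]
Let $b$ be the largest of the $b_i$ and $d$ the smallest. If $b=d$, then
$(2\sqrt f+3b)^2+3b^2=1$. The left side increases with $b\ge0$,
so~\eqref{eq:canonical} gives $(a,b)=(a_f,b_f)$, and both claims follow.
It remains to rule out $b>d$.

\emph{Two tangent inequalities.}
Suppose $b>d$. On the positive quadrant, $\phi(x)+\phi(y)$ is convex,
while the divided difference
\[
 D(x,y)=\frac{\phi(x)-\phi(y)}{x-y}
 =1-\beta+\int_0^1\ln\bigl(tx+(1-t)y\bigr)\,dt
\]
is concave. By~\eqref{eq:lagrange}, the first function vanishes at
$(a,b)$ and the second at $(b,d)$. Put $\ell=\ln2$ and
$r=2^{-8/3}e^\beta$. Then $\phi(8r)=-\phi(4r)=-\phi(r)=8r\ell/3$, so the
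two functions also vanish at $(8r,4r)$ and $(4r,r)$, respectively. Their
gradients at these points are
\[
 \frac{(3+\ell,\ 3-2\ell)}3\qquad\text{and}\qquad
 \int_0^1\frac{(t,\ 1-t)}{r(1+3t)}\,dt=\frac{(3-2\ell,\ 8\ell-3)}{9r}.
\]
Comparing each function with its tangent plane gives
\[
 (3+\ell)a+(3-2\ell)b\le36r,\qquad 9r\le(3-2\ell)b+(8\ell-3)d .
\]
Eliminating $r$, and using $\ell=0.6931\ldots$, $d<b$, and
$b+2d\le\Sigma$, we obtain
\[
 a\le\frac{(9-6\ell)b+(32\ell-12)d}{3+\ell}
 <1.32\,b+2.76\,d<1.36\,(b+2d)<\frac{15}{11}\,\Sigma .
\]
Normalization now gives
$1\ge a^2+\Sigma^2/3>\frac{796}{675}a^2>(\frac{16}{15}a)^2$, so
$a<15/16$. Hence
\begin{equation}\label{eq:contradiction}
 2\sqrt f=a-\Sigma<\frac4{15}\,a<\frac14,
\end{equation}
contrary to $f\ge1/64$.
\end{proof}

\subsection{The single-copy value and nonadditivity}

\begin{proposition}\label{prop:optimum}
If $1/64\le f\le1/4$, then $\EP(W(f))=C(f)$.
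\end{proposition}

\begin{proof}
By~\eqref{eq:canonical}, we need only show that $H(p)\ge C(f)$ for each
purification. If $p_1\le1/2$, then $H(p)\ge1>C(f)$ by
Lemma~\ref{lem:entropy}. Otherwise Lemma~\ref{lem:tail} shows that the
unit vector $(s_1,s_2,s_3,\sqrt Q)$ meets the hypotheses of
Lemma~\ref{lem:entropy}. Merging outcomes never raises entropy, so
$H(p)\ge H(p_1,p_2,p_3,Q)\ge C(f)$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:optimum}
are~\eqref{eq:main-upper} and~\eqref{eq:main-optimum}. Since
$f_\ast>1/64$, they give~\eqref{eq:main-gap} on a nonempty interval of
separable states.

\section{Discussion}\label{sec:discussion}

The proof shows where each feature of the tail inequality comes from.
Three tail terms appear because each leading Schmidt vector occupies at
most two ancillary dimensions. With the physical qubit, these span at
most four dimensions, one of which the leading vector itself uses. The
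marginal conditions enter only through~\eqref{eq:mixture}. There the spin
flip turns the leading marginal into a mixture of the other marginals and
$I/2$, which lets concavity act in the required direction. This step is
special to qubits.

We have not enlarged the intervals of Ref.~\cite{BN}.
Lemma~\ref{lem:tail} holds at every singlet weight, and the endpoint
$1/64$ comes from the scalar estimate~\eqref{eq:contradiction}. The
numerics of Refs.~\cite{THLD,ChenWinter} suggest that the canonical
purification stays optimal down to roughly $f=0.005$, which our argument
does not establish. Nor does it say how many copies are needed for a
violation, because~\eqref{eq:ensemble} is asymptotic.

\appendix
\section{The ensemble inequality}\label{app:ensemble}

We recall the argument of Chen and Winter~\cite{ChenWinter}
for~\eqref{eq:ensemble}; see also Ref.~\cite[Appendix~A$'$]{Krohn}. Fix
$R>S(\rho)-\sum_jw_jS(\rho_j)$ and put $K=\lceil2^{nR}\rceil$. Draw labels
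$j(k,m)$, for $k\le K$ and $m\le n$, independently from $w$, and set
\[
 \xi_n=\frac1K\sum_{k=1}^K\rho_{j(k,1)}\otimes\cdots\otimes\rho_{j(k,n)} .
\]
The quantum soft-covering lemma~\cite{AhlswedeWinter,ChengGao} states
that $\mathbb E\norm{\xi_n-\rho^{\otimes n}}_1\to0$. Purify each factor
separately, and superpose the $K$ resulting vectors while giving both
parties a copy of $k$. This purifies $\xi_n$ and shows that
\[
 \frac1n\EP(\xi_n)\le\frac{\log_2K}n
 +\frac1{nK}\sum_{k,m}\EP(\rho_{j(k,m)}).
\]
The right side tends in probability to $R+\sum_jw_j\EP(\rho_j)$. Choose
realizations along which it converges to this value and
$\norm{\xi_n-\rho^{\otimes n}}_1\to0$. The asymptotic continuity of
$\EP$~\cite{THLD} states that the latter condition implies
$\EP(\xi_n)=\EP(\rho^{\otimes n})+o(n)$. Hence
$\EPr(\rho)\le R+\sum_jw_j\EP(\rho_j)$, and taking the infimum over $R$
gives~\eqref{eq:ensemble}.

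\end{document}
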